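# The Limits of Constrained Linear Thompson Sampling over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The R-COLTS method of Gangrade and Saligrama attains $\widetilde O(\sqrt{d^3T})$ regret and risk in safe linear bandits by solving a few randomly perturbed linear programs per round. Its authors ask whether its regret becomes polylogarithmic when the domain is a polytope. We show that in general it does not. On a fixed two-variable program with one unknown constraint, a unique optimum and a strictly safe action, its regret almost surely exceeds a constant multiple of $\sqrt{T/\log T}$ infinitely often. The same holds for the confidence-set method DOSS. Moreover, no law in the coupled noise design gives polylogarithmic regret on all polytopes. We also locate the boundary of this failure. Unmodified R-COLTS has $O(d^3\log^2T)$ regret on every nondegenerate program, and a schedule of $u_T$ forced exploration rounds removes the obstruction on all polytopes if and only if $u_T/\log T\to\infty$.

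## 1 Introduction

For linear bandits over a known polytope, the worst-case rate $\sqrt T$ is pessimistic: optimistic play has polylogarithmic regret on each fixed instance [DHK08, APS11]. It is natural to hope for the same when some of the constraints must also be learned.

In a *safe linear bandit* (SLB), the learner faces the program $\max\{\theta_*^\top a: a\in\mathcal A,\ \Phi_*a\le\alpha\}$, and sees $\theta_*$ and $\Phi_*$ only through noisy evaluations at its actions $a_t$. With $a_*$ an optimum, it is judged by the

$$\textit{regret, }\ \mathbf R_T:=\sum_{t\le T}\big(\theta_*^\top(a_*-a_t)\big)_+,\qquad\text{and}\qquad\textit{risk, }\ \mathbf S_T:=\sum_{t\le T}\big(\max_i(\Phi_*a_t-\alpha)^i\big)_+.$$

These cannot both be polylogarithmic in general, but regret alone can be. Gangrade, Chen and Saligrama [GCS24] give an $O(\log^2T)$ regret bound over polytopes for the computationally expensive method DOSS, under nondegeneracy assumptions. Gangrade and Saligrama [GS25] introduce the efficient method R-COLTS, observe very low regret in simulations, and ask whether it enjoys such a bound over polytopes.

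**Contributions.** We answer this question with a counterexample, and with upper bounds that delimit it.

- **Lower bounds.** The $\sqrt T$ in the regret bound of [GS25] cannot be improved beyond logarithms, even for a fixed polytopal instance and with instance-dependent constants. This covers every admissible bounded noise law, every resampling order, and DOSS. Unbounded coupled laws also fail to be polylogarithmic.
- **Upper bounds.** The failure requires a degenerate optimum. It survives $O(\log T)$ rounds of forced exploration, and any asymptotically larger amount removes it.

| Method | Instances | Regret | Source |
|---|---|---|---|
| R-COLTS | all convex domains | $\widetilde O(\sqrt{d^3T})$ | [GS25] |
| R-COLTS with any bounded law; DOSS | one fixed square | $>\beta\sqrt{T/\log T}$ i.o. | Thm. 4 |
| R-COLTS with any light-tailed law | one fixed square | $>T^{1/2-\epsilon}$ i.o. | Thm. 5 |
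| R-COLTS with any coupled law | one fixed square | not polylogarithmic | Thm. 5 |
| R-COLTS | nondegenerate polytopal | $O(d^3\log^2T)$ | Thm. 8 |
| R-COLTS with exploration, $u_T/\log T\to\infty$ | all polytopal | $\le 2u_T+O(1)$ | Thm. 10 |
| R-COLTS with one heavy-tailed law | all polytopal | $e^{O(\sqrt{\log T})}$ | Thm. 10 |

*Table 1. Regret on a fixed instance. "I.o." means for infinitely many $T$, almost surely. All laws are admissible in the sense of §2.*

**Technical Innovations.** Two observations drive the results.

A) *Throttled exploration.* When an unknown constraint passes through an optimal vertex of $\mathcal A$, optimism can suggest a poor direction while the constraint permits only a step of length about $t^{-1/2}$ along it. Regret is linear in this length and information is quadratic, so the mistake is corrected extremely slowly. We prove this pathwise, without solving for the dynamics of the algorithm.

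B) *The winning draw is the most optimistic one at its own action.* Under coupled noise, comparing the values of the sampled programs also orders their perturbations at the action played. This shows that most rounds have no regret at all, once throttling is excluded.

### 1.1 Related Work

**Safe Bandits.** The closest works are [GS25] and [GCS24]. The lower bound of [GCS24] concerns $\max(\mathbf R_T,\mathbf S_T)$, whereas ours concern regret alone. Our Theorem 8 follows their plan of separating rounds according to which constraints are active, but the treatment of the well-behaved rounds is new. Lemma 9 uses mixing with a strictly feasible point, as in [HTA24, GS25].

**Limits of Optimism.** Lattimore and Szepesvári [LS17] show that optimism can miss the best coefficient of $\log T$ by an arbitrary factor. Here the loss is polynomial in $T$. Slightly superlogarithmic exploration is a known way to avoid dependence on unknown instance parameters [ANKJ21].

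**Degeneracy.** In network revenue management, re-solving a linear program has bounded loss on nondegenerate instances [JK12], but can lose $\Omega(\sqrt T)$ on degenerate ones [BW20]. Those problems have known parameters and aggregate constraints, so the mechanism differs from ours.

## 2 Problem Definition and Background

**Setup.** An instance consists of a compact convex $\mathcal A\subset\mathbb R^d$, unknown $\theta_*\in\mathbb R^d$ and $\Phi_*\in\mathbb R^{m\times d}$ with rows $\Phi_*^i$, and known levels $\alpha\in\mathbb R^m$. It is *polytopal* if $\mathcal A$ is a polytope. We write $\Delta(a):=\theta_*^\top(a_*-a)$. Playing $a_t$ reveals $\theta_*^\top a_t$ and $\Phi_*a_t$ with additive noise.

**Standard Assumptions.** The program is feasible. The vectors $\theta_*$, $\Phi_*^i$ and all actions have norm at most $1$. Each coordinate of the feedback noise is centred and $1$-subGaussian, given the past and the current draws and action.

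**Background on Linear Regression.** Let $V_t:=I+\sum_{s<t}a_sa_s^\top$, and let $\hat\theta_t,\hat\Phi_t$ be the corresponding regularised least squares estimates. For fixed $\delta\in(0,1)$ and $c_\omega>0$, set

$$\omega_t:=1+c_\omega\sqrt{2\log((m+1)/\delta)+\log\det V_t},\qquad \sigma_t(a):=\omega_t\|a\|_{V_t^{-1}}.$$

The radius in [GS25, GCS24] is the case $c_\omega=1/2$. Let $\mathsf{Con}_t$ be the event that $|(\hat\theta_t-\theta_*)^\top v|\le\sigma_t(v)$ and $|(\hat\Phi_t^i-\Phi_*^i)v|\le\sigma_t(v)$ for all $i$ and $v$. Let $\mathsf{Con}:=\bigcap_t\mathsf{Con}_t$.

We use two facts from [APS11]. First, $\mathbb P(\mathsf{Con})\ge1-\delta$ when the feedback noise is $c_\omega$-subGaussian. Second, $\log\det V_T\le d\log(1+T/d)$, and

$$\sum_{t\le T}\sigma_t(a_t)^2\le\Sigma_T:=2d\,\omega_T^2\log(1+T/d).\tag{1}$$

Our lower bounds do not use $\mathsf{Con}$.

**The R-COLTS Method [GS25].** Fix a law $\nu$ on $\mathbb R^d$ and an order $r>0$, and let $\delta_t:=\delta/(t(t+1))$. In round $t$, R-COLTS$(\nu,r)$ takes $I_t:=1+\lceil r\log(1/\delta_t)\rceil$ independent draws $\zeta_{j,t}\sim\nu$. With $z_{j,t}(a):=\omega_t\zeta_{j,t}^\top V_t^{-1/2}a$, it solves the programs

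$$\max\big\{\hat\theta_t^\top a+z_{j,t}(a):\ a\in\mathcal A,\ \ \hat\Phi_ta-z_{j,t}(a)\mathbf 1_m\le\alpha\big\}.$$

It plays an optimiser of a program with the largest value, the *winner*. If all are infeasible, it repeats its last action. Using the same $z_{j,t}$ in the objective and in every constraint is the *coupled noise design*.

The default choice is $r=4$ and $\nu=\nu_0$, the uniform law on the sphere of radius $\sqrt{3d}$. We call $\nu$ *admissible* if the origin is interior to the convex hull of its support. This is weaker than the anticoncentration condition of [GS25], and includes the small spheres used in their simulations.

**Forced Exploration.** A *schedule* is a deterministic set of rounds in which the method's action is overridden. We write $u_T$ for the number of these rounds up to $T$. Unless stated otherwise, $u_T=0$.

## 3 A Degenerate Instance and Throttled Exploration

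Let $d\ge2$ and $m=1$. Take an orthonormal frame $e_1,e_2$ of the first coordinate plane, and write $(x,y)$ for $xe_1+ye_2$. For $\beta\in(0,1/8]$, consider

$$\mathcal A=[0,\tfrac12]^2,\qquad\theta_*=(\tfrac12,-\beta),\qquad\Phi_*=(\tfrac12,\tfrac12),\qquad\alpha=\tfrac14.\tag{2}$$

The unique optimum is $a_*=(\frac12,0)$. The origin has safety margin $\frac14$, and is feasible under every perturbation. The reward gap is

$$\Delta(x,y)=\tfrac12(\tfrac12-x)+\beta y.\tag{3}$$

The instance is degenerate, since three constraints are tight at $a_*$. One may think of $x$ as the dose of an established drug and $y$ as that of an unhelpful additive, with toxicity capped at that of the standard dose.

All actions lie in the plane, so $V_t$ is the identity on its complement. Perturbations thus matter only through their projections onto the plane, and we may take $d=2$ in the proofs.

To cover other methods as well, we let a *pair* $(\zeta,\zeta')$ define the program with parameters

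$$\widetilde\theta=\hat\theta_t+\omega_tV_t^{-1/2}\zeta,\qquad\widetilde\Phi^\top=\hat\Phi_t^\top-\omega_tV_t^{-1/2}\zeta'.$$

Coupled noise is the case $\zeta=\zeta'$. Write $a_t=(x_t,y_t)$, and set

$$X_t:=1+\sum_{s<t}x_s^2,\qquad Y_t:=1+\sum_{s<t}y_s^2,\qquad p_t:=\frac{\omega_t}{\sqrt{X_t}},\qquad q_t:=\frac{\omega_t}{\sqrt{Y_t}}.$$

Since $X_t\le t$ and $Y_t,\omega_t\ge1$, both $p_t$ and $p_t/q_t$ are at least $1/\sqrt t$.

**The Mechanism.** Informally, the additive looks promising until $q_t$ is small, which requires $Y_t\gtrsim\omega_t^2\asymp\log t$. So each doubling of $t$ calls for a constant amount of new information. But an optimistic constraint leaves room only for $y_t\approx p_t\asymp\sqrt{\log t/t}$. Such a round costs $\beta y_t$ and adds $y_t^2$ to $Y_t$. One unit of information therefore costs about $\beta\sqrt{t/\log t}$.

**Low-Regret Paths.** To make this rigorous, we assume low regret and derive a contradiction. On the event $\mathsf{Low}:=\{\mathbf R_T=o(\sqrt T)\}$, the two coordinates decouple.

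**Lemma 1.** *On instance (2), the following hold almost surely on $\mathsf{Low}$, for any method.*

*(a) $X_t\sim t/4$, and $\frac12c_\omega^2\log t\le\omega_t^2\le2c_\omega^2\log t$ for large $t$.*

*(b) Uniformly in $a=(x,y)$, we have $\sigma_t(a)=(1+o(1))\sqrt{p_t^2x^2+q_t^2y^2}$, and both $(\hat\theta_t-\theta_*)^\top a$ and $(\hat\Phi_t-\Phi_*)a$ are $o(\sigma_t(a))$.*

*(c) There is a sequence $\tau_t\to0$ such that, for every $\rho$, every pair with $\|\zeta\|,\|\zeta'\|\le\rho$ has*

$$\widetilde\theta=(\tfrac12+p_t\zeta_1,\ -\beta+q_t\zeta_2),\qquad\widetilde\Phi=(\tfrac12-p_t\zeta_1',\ \tfrac12-q_t\zeta_2'),$$

*up to errors of at most $\tau_t(1+\rho)p_t$ in the first coordinates and $\tau_t(1+\rho)q_t$ in the second.*

The next lemma expresses the throttling. Its constants do not depend on $\beta$, which will let us choose $\beta$ last.

**Lemma 2.** *Let $B_t\ge1$ be nondecreasing with $B_t=t^{o(1)}$. Suppose that in all large unscheduled rounds, $a_t$ optimises the program of a pair with norms at most $B_t$. Then, almost surely on $\mathsf{Low}$,*

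$$Y_T\le256B_T^2\omega_T^2+u_T+3\sum_{t<T}B_tp_ty_t+O(1).$$

Both lemmas are proved in §A.

## 4 Lower Bounds on the Regret

### 4.1 Bounded Noise and DOSS

Consider methods that form a *menu* of pairs in each round, and play an optimiser of the program of largest value on the menu. For a convex body $K$ with the origin in its interior, let $h_K(v):=\max_{\zeta\in K}\zeta^\top v$.

**Definition 3.** *A round is $\epsilon$-full if, for every $v$, its menu has a pair with $\min(\zeta^\top v,\zeta'^\top v)\ge(1-\epsilon)h_K(v)$. A method fills $K$ if all its menus lie in $K\times K$ and, for each $\epsilon>0$, the $\epsilon$-full rounds almost surely have density one.*

DOSS maximises over both confidence ellipsoids, so its menu is $K\times K$ with $K$ the unit ball. Its $\ell_1$-relaxation is the same with $K$ a cross-polytope.

R-COLTS$(\nu,r)$ fills $K=\operatorname{conv}(\operatorname{supp}\nu)$ whenever $\nu$ is bounded and admissible. To see this, fix a fine finite net of the support. For each net point $\zeta^0$, a draw lands near $(\zeta^0,\zeta^0)$ with positive probability. Since $I_t\to\infty$, round $t$ is $\epsilon$-full with probability tending to one. Menus are independent across rounds, so the strong law gives density one. The same argument covers the decoupled design of [GS25], in which $\zeta$ and $\zeta'$ are independent.

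We can now state the main result, which is proved in §B.1.

**Theorem 4.** *Consider a method that fills $K$, together with a schedule satisfying $\liminf_T u_T/\log T<\infty$. The scheduled actions may be arbitrary. There is an instance of the form (2), depending only on $K$, $c_\omega$ and the schedule, on which almost surely*

$$\mathbf R_T>\beta\sqrt{T/\log T}\qquad\text{for infinitely many }T.$$

*This holds for every feedback noise allowed in §2, including Gaussian noise and zero noise.*

**Comparison to Prior Results.** The bound of [GS25] holds simultaneously for all $T$, and Theorem 4 matches its dependence on $T$ up to logarithms.

The theorem also shows that the assumptions behind any polylogarithmic bound for DOSS must exclude (2). It is not enough to assume a unique optimum, Slater's condition, linear independence of every $d$ tight constraints, and feedback noise with a density. For $d=2$ and Gaussian feedback, instance (2) has all four properties.

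### 4.2 Arbitrary Coupled Noise

An unbounded law occasionally produces a draw large enough to release the constraint. The resulting long step yields information cheaply, so one might expect such laws to escape Theorem 4. However, with light tails, draws that merely make the additive look promising are far more common than draws that release the constraint. With heavy tails, the large draws are themselves too frequent. We prove the following in §B.2.

**Theorem 5.** *Let $d\ge2$, let $\nu$ be any admissible law, and let $r>0$.*

*(a) There is an instance of the form (2) on which, almost surely, the regret of R-COLTS$(\nu,r)$ is not $O(\log^kT)$ for any $k$.*

*(b) Suppose that $\nu(\|\zeta\|\ge x)\le C\exp(-x^c)$ for some $C,c>0$ and all $x\ge 0$. Then for every $\epsilon\in(0,\frac12)$ there is an instance of the form (2) on which, almost surely, $\mathbf R_T>T^{1/2-\epsilon}$ infinitely often.*

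Part (b) covers Gaussian noise. More generally, it covers every admissible law whose concentration function $B(\xi)$, in the sense of [GS25], is polylogarithmic in $1/\xi$.

## 5 Upper Bounds over Polytopes

We return to general $d$ and $m$. Let $z_t,\widetilde\theta_t,\widetilde\Phi_t$ belong to the winner of round $t$.

**Lemma 6.** *Suppose that $\mathsf{Con}_t$ holds and $\max_jz_{j,t}(a_*)\ge\sigma_t(a_*)$. Then a winner exists, $z_t(a_t)=\max_jz_{j,t}(a_t)$, and*

$$\max\Big(\Delta(a_t),\ \max_i(\Phi_*a_t-\alpha)^i\Big)\le z_t(a_t)+\sigma_t(a_t).\tag{4}$$

*Proof.* By hypothesis, $a_*$ is feasible for some sampled program, with value at least $\theta_*^\top a_*$. So $\widetilde\theta_t^\top a_t\ge\theta_*^\top a_*$ and $\widetilde\Phi_ta_t\le\alpha$. Together with $\mathsf{Con}_t$, these give (4), as in [GS25]. If some $z_{j,t}(a_t)$ exceeded $z_t(a_t)$, then $a_t$ would be feasible for program $j$ with a larger value than the winner's. ∎

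### 5.1 Nondegenerate Programs

**Definition 7.** *Suppose that a polytopal instance has a unique optimum $a_*$. Let $F$ be the smallest face of $\mathcal A$ containing $a_*$, and let $J:=\{i:\Phi_*^ia_*=\alpha^i\}$. The instance is nondegenerate if $|J|=\dim F$.*

*Its gap $\Xi$ is the supremum of those $\xi\in(0,1]$ for which every $a\in\mathcal A$ with $\Delta(a)\le\xi$ and $\Phi_*a\le\alpha+\xi\mathbf 1_m$ has two properties: the smallest face containing $a$ contains $a_*$, and $\Phi_*^ia<\alpha^i-\xi$ for all $i\notin J$.*

For a box, nondegeneracy says that exactly $d$ constraints are tight at $a_*$. The gap is positive, because the compact sets of actions in its definition shrink to $\{a_*\}$ as $\xi\downarrow0$.

Near a nondegenerate optimum, the winner activates exactly the unknown constraints in $J$. Using Lemma 6, we show that $a_t$ then meets or exceeds each of these true constraints. By duality, its reward is at least that of $a_*$. The details are in §C.2.

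**Theorem 8.** *Run R-COLTS$(\nu_0,4)$ on a nondegenerate instance, with a solver that returns vertices. With probability at least $\mathbb P(\mathsf{Con})-8\delta$, for all $T$,*

$$\mathbf R_T\le(1+\sqrt{3d})^2\,\Sigma_T/\Xi.$$

*For fixed $m/\delta$, this is $O(d^3\log^2T/\Xi)$.*

**Computational Aspects.** This bound needs only $O(\log(t/\delta))$ linear programs in round $t$, against $(2d)^{m+1}$ for the relaxation of DOSS.

### 5.2 Arbitrary Polytopes

Degeneracy does harm only while the slopes of the sampled programs remain inaccurate. Let $\bar\sigma_t:=\max_{a\in\mathcal A}\sigma_t(a)$.

**Lemma 9.** *For every polytopal instance and every $\kappa>1$, there is $\xi>0$ such that $\Delta(a_t)\le0$ in each unscheduled round in which $\mathsf{Con}_t$ holds and*

$$\textrm{(H)}\quad\max_jz_{j,t}(v)\ge\kappa\,\sigma_t(v)\ \text{ for all }v,\qquad\qquad\textrm{(A)}\quad\big(1+\max_j\|\zeta_{j,t}\|\big)\bar\sigma_t\le\xi.$$

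This lemma needs neither uniqueness, nor nondegeneracy, nor Slater's condition. We prove it in §C.3, along with the following consequence.

**Theorem 10.** *Consider any polytopal instance.*

*(a) Run R-COLTS$(\nu_0,4)$ with a schedule satisfying $u_T/\log T\to\infty$, whose actions cycle through a basis of $\operatorname{span}\mathcal A$ contained in $\mathcal A$. Almost surely on $\mathsf{Con}$, only finitely many unscheduled rounds have $\Delta(a_t)>0$. Hence $\mathbf R_T\le2u_T+O(1)$.*

*(b) Let $\nu$ be the law of $\rho\zeta^0$, where $\zeta^0\sim\nu_0$ and, independently, $\mathbb P(\rho\ge x)=\exp(-\log^2x)$ for $x\ge1$. With no forced exploration, R-COLTS$(\nu,4)$ has $\mathbb E[\mathbf R_T\mathbf 1_{\mathsf{Con}}]\le\exp(O(\sqrt{\log T}))$.*

**A Sharp Threshold.** The conditions on the schedule in Theorems 4 and 10(a) are complementary. For example, $u_T\approx\log T\log\log T$ gives regret of that order on every polytopal instance, while $u_T\approx C\log T$ leaves an instance with regret $\sqrt{T/\log T}$ infinitely often, whatever $C$ is. Since (1) and (4) are unaffected, the worst-case regret and risk bounds of [GS25] grow by at most $2u_T$. Part (b) shows that the tail condition in Theorem 5(b) cannot be dropped.

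## 6 Discussion

R-COLTS has polylogarithmic regret on nondegenerate linear programs, but no admissible coupled law extends this to all linear programs. The obstruction belongs to the way these methods choose actions, since slightly superlogarithmic exploration removes it.

Two questions remain. Our lower bounds hold at infinitely many horizons, and we have not shown that they hold at every large horizon. Also, the best rate attainable on all polytopes by a fixed coupled law lies above every power of $\log T$ and at or below $\exp(O(\sqrt{\log T}))$, and we do not know where.

## A The Analysis of Low-Regret Paths

In §A and §B, "large $t$" means beyond a finite random time, and $O(1)$ and $o(1)$ terms may depend on the sample path.

**Proof of Lemma 1.** By (3), both $\sum_{s<t}(\frac12-x_s)$ and $\sum_{s<t}y_s$ are $o(\sqrt t)$ on $\mathsf{Low}$. Thus

$$X_t\sim t/4,\qquad 1\le Y_t=o(\sqrt t),\qquad C_t:=\sum_{s<t}x_sy_s=o(\sqrt t).$$

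So $\det V_t=X_tY_t-C_t^2\sim X_tY_t$, which eventually lies in $[t/5,t^{3/2}]$. This gives (a).

Let $g:=\sqrt{\det V_t}$. By the Cayley–Hamilton theorem, $(V_t+gI)^2=(X_t+Y_t+2g)V_t$. Hence

$$V_t^{-1/2}=\frac1{g\sqrt{X_t+Y_t+2g}}\begin{pmatrix}Y_t+g&-C_t\\-C_t&X_t+g\end{pmatrix}.$$

Here $Y_t=o(g)$, $C_t=o(g)$ and $g=o(X_t)$. It follows that

$$\omega_tV_t^{-1/2}=(I+o(1))\operatorname{diag}(p_t,q_t),\tag{5}$$

which gives the formula for $\sigma_t$.

For the estimation errors, let $w_s$ be either coordinate of the feedback noise, and let $(c_s)$ be either $(x_s)$ or $(y_s)$. Put $Z_t:=\sum_{s<t}c_sw_s$ and $N_t:=1+\sum_{s<t}c_s^2\le t$. For each $j\ge1$ and each sign, $\exp(\pm2^{-j}Z_t-4^{-j}N_t/2)$ is a nonnegative supermartingale starting below $1$. By Ville's inequality, it ever exceeds $j^2e^n$ with probability at most $j^{-2}e^{-n}$. So almost surely there is a finite $n$ such that

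$$|Z_t|\le2^j(2\log j+n)+2^{-j}N_t\qquad\text{for all }j,t.$$

Taking $2^{j-1}\le\sqrt{N_t}<2^j$ gives $|Z_t|/\sqrt{N_t}=O(\log\log t)$. With (5), this yields

$$\|\hat\theta_t-\theta_*\|_{V_t}\le1+\Big\|V_t^{-1/2}\sum_{s<t}a_sw_s\Big\|=O(\log\log t)=o(\omega_t),$$

and likewise for $\hat\Phi_t$. The Cauchy–Schwarz inequality completes (b).

Finally, $\widetilde\theta^\top e_k=\theta_*^\top e_k+(\hat\theta_t-\theta_*)^\top e_k+\zeta^\top\omega_tV_t^{-1/2}e_k$, and similarly for $\widetilde\Phi$. So (c) follows from (b) and (5). ∎

**Proof of Lemma 2.** Consider a large unscheduled round with $Y_t\ge256B_t^2\omega_t^2$, that is, $2B_tq_t\le\frac18$. By Lemma 1, the first coordinates of $\widetilde\theta,\widetilde\Phi$ are within $2B_tp_t\le\frac18$ of the truth. The second coordinates are within $2B_tq_t\le\frac18$. Hence

$$\widetilde\Phi_1,\widetilde\Phi_2\ge\tfrac38,\qquad\widetilde\theta_1/\widetilde\Phi_1\ge\tfrac35>\tfrac13\ge\widetilde\theta_2/\widetilde\Phi_2.$$

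If $y_t>0$ and $x_t<\frac12$, a small move along $(1/\widetilde\Phi_1,-1/\widetilde\Phi_2)$ preserves feasibility and raises the objective. So either $y_t=0$ or $x_t=\frac12$. In the second case, feasibility gives $\frac38y_t\le\frac14-\frac12\widetilde\Phi_1\le B_tp_t$. In both cases, $y_t^2\le3B_tp_ty_t$.

Let $t_0<T$ be the last round with $Y_{t_0}<256B_{t_0}^2\omega_{t_0}^2$. It exists since $Y_1=1$. Write

$$Y_T=Y_{t_0}+y_{t_0}^2+\sum_{t_0<t<T}y_t^2.$$

The first term is at most $256B_T^2\omega_T^2$. Scheduled rounds contribute at most $u_T$. Round $t_0$ and the finitely many early rounds contribute $O(1)$. All other rounds were bounded above. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 4

Replace $K$ by its projection onto the plane. Choose $e_1$ to minimise $h_K$ over unit vectors, and let $\kappa:=h_K(e_1)>0$. Then

$$\zeta_1\le\kappa\ \text{ for all }\zeta\in K,\qquad h_K(v)\ge\kappa\|v\|\ \text{ for all }v.\tag{6}$$

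Let $\gamma\ge1$ bound the norm on $K$. Fix $A$ and an infinite set $\mathcal T$ such that $u_T\le A\log T$ for $T\in\mathcal T$. Set

$$D:=512\gamma^2c_\omega^2+A+24\gamma c_\omega+1,\qquad q_0:=c_\omega/\sqrt{3D}.$$

Choose $\beta\in(0,\frac18]$ small enough that

$$(1-2\beta)\sqrt{1+\kappa^2q_0^2}\ge1+3\beta.\tag{7}$$

We work on the event that $\mathbf R_t\le\beta\sqrt{t/\log t}$ for all large $t$. This event is contained in $\mathsf{Low}$, and we show that it is null.

**Little information is gathered.** By (3), $\sum_{s\le t}y_s\le\sqrt{t/\log t}$ for large $t$. By Lemma 1(a), $p_t^2\le10c_\omega^2\log t/t$. So each late dyadic block $(2^{j-1},2^j]$ contributes at most $\sqrt{20}\,c_\omega$ to $\sum p_ty_t$, and

$$\sum_{t<T}p_ty_t\le8c_\omega\log T+O(1).$$

Lemma 2 with $B_t=\gamma$ gives $Y_T\le D\log T$ for large $T\in\mathcal T$. For such $T$, Lemma 1(a) then gives $q_t\ge q_0$ for all $t\in(T/2,T]$.

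**Some program has a high value.** Fix a $\beta$-full unscheduled round $t\in(T/2,T]$, and consider $a':=(\frac12,\frac12\kappa p_t)\in\mathcal A$. Apply fullness and (6) with $v=\omega_tV_t^{-1/2}a'$. Some pair raises the estimated reward of $a'$, and lowers its estimated constraint value, by at least $(1-\beta)\kappa\sigma_t(a')$. By Lemma 1(b) and (7), both shifts, measured from the true values, are at least

$$(1-2\beta)\frac{\kappa p_t}2\sqrt{1+\kappa^2q_t^2}\ \ge\ (1+3\beta)\frac{\kappa p_t}2.$$

The true values are $\Phi_*a'=\frac14+\frac14\kappa p_t$ and $\theta_*^\top a'=\frac14-\frac12\beta\kappa p_t$. So $a'$ is feasible for this pair, and the winning value is at least $\frac14+\frac12(1+2\beta)\kappa p_t$.

**The winner must use the additive.** By (6) and Lemma 1(c), the winner has $\widetilde\theta_1\le\frac12+(1+\beta)\kappa p_t$ and $\widetilde\theta_2\le2\gamma q_t$. Its value is thus at most $\frac14+\frac12(1+\beta)\kappa p_t+2\gamma q_ty_t$. Comparing the two bounds,

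$$y_t\ge\frac{\beta\kappa p_t}{4\gamma q_t}\ge\frac{\beta\kappa}{4\gamma\sqrt T}.$$

For large $T\in\mathcal T$, at least $T/4$ rounds in $(T/2,T]$ are $\beta$-full and unscheduled. By (3), $\mathbf R_T\ge\beta^2\kappa\sqrt T/(16\gamma)$. This contradicts $\mathsf{Low}$. ∎

### B.2 Proof of Theorem 5

Project $\nu$ onto the plane, which preserves admissibility and the tail condition. If the projection is bounded, Theorem 4 gives both claims. Assume that it is unbounded. We first study a round with a single large draw.

**Lemma 11.** *Fix $L>0$. Almost surely on $\mathsf{Low}$, the following holds for large $t$. Suppose that one draw $\zeta$ satisfies $\zeta_1,\zeta_2\ge\|\zeta\|/2$, $\|\zeta\|\ge8(L+1)$ and $\|\zeta\|q_t>4\beta$, and that all other draws have norm at most $L$. Then $y_t\ge1/(2\sqrt t)$.*

*Proof.* Let $\rho:=\|\zeta\|$. By Lemma 1(c), the program of the large draw has

$$\widetilde\theta_1\ge\tfrac12+\tfrac14\rho p_t,\qquad\widetilde\theta_2\ge-\beta+\tfrac14\rho q_t>0,\qquad\widetilde\Phi_1\le\tfrac12-2p_t,\qquad\widetilde\Phi_2\le\tfrac12.$$

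Suppose that it wins. Since $\widetilde\theta_2>0$, either $y_t=\frac12$ or its constraint is tight. In the latter case, $\frac12y_t\ge\frac14-\widetilde\Phi_1x_t\ge p_t\ge1/\sqrt t$.

Suppose instead that another draw wins. The point $a_*$ is feasible for the large draw, so the winning value is at least $\frac14+\frac18\rho p_t\ge\frac14+(L+1)p_t$. By Lemma 1(c), this value is also at most $\frac14+\frac12(L+1)p_t+(L+1)q_ty_t$. Hence $y_t\ge p_t/(2q_t)\ge1/(2\sqrt t)$. ∎

For $s>0$, define $Q(s):=\sup\{x:\nu(\|\zeta\|\ge x)\ge e^{-s}\}$. This function is finite, nondecreasing and unbounded, and

$$\nu(\|\zeta\|>Q(s))\le e^{-s}\le\nu(\|\zeta\|\ge Q(s)).$$

Fix $\epsilon\in(0,\frac12)$ and an integer $n>3/\epsilon$. Put $\rho_T:=Q(\frac2n\log T)$. Since $I_T=O(\log T)$, we can fix $L$ such that $\nu(\|\zeta\|\le L)^{I_T}\ge T^{-1/n}$ for large $T$.

**Choosing the frame.** Let $\mathcal T$ be a deterministic infinite set of horizons, specified below. Divide the plane into twelve sectors of angle $30^\circ$. For each $T$, some sector carries mass at least $T^{-2/n}/12$ on $\{\|\zeta\|\ge\rho_T\}$. After passing to an infinite subset of $\mathcal T$, this is always the same sector. Choose the frame so that it lies between the angles $30^\circ$ and $60^\circ$. Then $\zeta_1,\zeta_2\ge\|\zeta\|/2$ on the sector.

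For $T\in\mathcal T$ and $t\in(T/2,T]$, consider the event that the first draw lies in the sector with norm at least $\rho_T$, while all other draws have norm at most $L$. These events are independent across $t$, each with probability at least $T^{-3/n}/12$. By Chernoff's bound and Borel–Cantelli, almost surely at least $T^{1-3/n}/50$ of them occur for every large $T\in\mathcal T$.

Since $\rho_T\to\infty$, Lemma 11 and (3) show that, almost surely on $\mathsf{Low}$, for large $T\in\mathcal T$,

$$\rho_T\min_{T/2<t\le T}q_t>4\beta\quad\Longrightarrow\quad\mathbf R_T\ge\frac\beta{100}\,T^{1/2-3/n}.\tag{8}$$

**Light tails.** Suppose that $Q(s)=O(s^k)$ for some $k\ge1$. This holds under the hypothesis of (b). Let $B_t:=\max(1,Q(2\log t))$ for $t\ge2$, and $B_1:=1$. As $\sum_tI_t/t^2<\infty$, almost surely all draws in large rounds $t$ have norm at most $B_t$.

For $T_j:=2^{n^j}$ and large $j$, we have $\rho_{T_j}=B_{T_{j-1}}$. Since $B_{T_j}=O(n^{kj})$, infinitely many $j$ satisfy $B_{T_j}\le2n^k\rho_{T_j}$. Let $\mathcal T$ consist of these $T_j$, and set $\beta:=1/(400n^k)$.

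Suppose that $\mathbf R_t\le t^{1/2-\epsilon}$ for all large $t$. Summing over dyadic blocks gives $\sum_tB_tp_ty_t<\infty$. So Lemma 2 yields $\sqrt{Y_T}\le17B_T\omega_T$ for large $T$. By Lemma 1(a), $q_t\ge1/(40B_T)$ on $(T/2,T]$. For large $T\in\mathcal T$, we get

$$\rho_Tq_t\ge\frac1{80n^k}>4\beta.$$

Now (8) contradicts the supposition, because $3/n<\epsilon$. This proves (b), and also (a) in this case.

**Heavy tails.** Otherwise, $\limsup_{s\to\infty}\log Q(s)/\log s=\infty$. By monotonicity of $Q$, there is an infinite set $\mathcal T$ along which $\log\rho_T/\log\log T\to\infty$. Take $\beta:=\frac18$.

If $\mathbf R_t=O(\log^kt)$, then $Y_t=O(\log^kt)$ by (3). Since $q_t\ge Y_t^{-1/2}$, the premise of (8) holds for large $T\in\mathcal T$. Its conclusion contradicts $\mathbf R_t=O(\log^kt)$. A union over integers $k$ proves (a). ∎

## C Proofs of the Upper Bounds

### C.1 Coverage by the Draws

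**Lemma 12.** *Consider R-COLTS$(\nu_0,4)$.*

*(a) Let $W_t$ be a subspace of dimension at most two, determined by the past. With conditional probability at least $1-8\delta_t$, we have $\max_jz_{j,t}(v)\ge\sigma_t(v)$ for all $v\in W_t\cup\{a_*\}$.*

*(b) There is $\kappa>1$, depending only on $d$, such that $\nu_0(\zeta^\top u\ge\kappa)\ge\frac14$ for unit $u$, and (H) fails in round $t$ with probability $O(t^{-2})$.*

*Proof.* Let $\pi_0:=\nu_0(\zeta^\top u>1)$ for a unit vector $u$. For $d\le2$, direct calculation gives $\pi_0>\frac13$. For $d\ge3$, one coordinate of a uniform unit vector has density at most $\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))\le\sqrt{d/(2\pi)}$. So in all cases

$$\pi_0\ge\tfrac12-\tfrac1{\sqrt{6\pi}}>0.269,\qquad(1-\pi_0)^4\le e^{-5/4}.$$

(a) Write $I:=I_t$, and suppose first that $\dim W_t=2$. On the unit circle of $V_t^{-1/2}W_t$, each draw defines a possibly empty open arc $\{u:\zeta_{j,t}^\top u>1\}$. It suffices that these arcs cover the circle. If they do not, then either all are empty, or the clockwise endpoint of some arc is missed by the other $I-1$ independent arcs. This has probability at most $(I+1)(1-\pi_0)^{I-1}$. The same bound holds if $\dim W_t\le1$, since there are then at most two points to cover.

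Include $a_*$ by a union bound, and write $x:=\log(1/\delta_t)$. The failure probability is at most

$$(I+2)(1-\pi_0)^{I-1}\le(4x+4)e^{-5x/4}\le8e^{-x}=8\delta_t.$$

(b) Since $\pi_0>\frac14$, there is $\kappa>1$ with $\nu_0(\zeta^\top u\ge2\kappa-1)\ge\frac14$. Take a finite net of the unit sphere with mesh $(\kappa-1)/\sqrt{3d}$. Then (H) holds as soon as each net point $u$ has a draw with $\zeta_{j,t}^\top u\ge2\kappa-1$. A given point has none with probability at most $(3/4)^{I_t}\le t^{-2}$, because $I_t\ge8\log t$. ∎

### C.2 Proof of Theorem 8

Let $\ell_t$ be the set of $a$ in the affine hull of $F$ at which the numbers $\hat\Phi_t^ia-\alpha^i$, $i\in J$, are all equal. Put $W_t:=\operatorname{span}\ell_t$ if $\ell_t$ is a line, and $W_t:=\{0\}$ otherwise. This subspace is determined by the past.

Work on $\mathsf{Con}$ and on the events of Lemma 12(a), whose failure probabilities sum to at most $8\delta$. Let $M_t:=(1+\sqrt{3d})\sigma_t(a_t)$, which bounds the right side of (4). We claim that $M_t<\Xi$ implies $\Delta(a_t)\le0$. The theorem then follows from (1), since

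$$\mathbf R_T\le\sum_{t\le T}M_t\mathbf 1\{M_t\ge\Xi\}\le\sum_{t\le T}M_t^2/\Xi.$$

**The active constraints.** Suppose that $M_t<\Xi$. By (4) and Definition 7, the smallest face $F'$ containing $a_t$ contains $F$. Also, $\widetilde\Phi_t^ia_t\le\Phi_*^ia_t+M_t<\alpha^i$ for $i\notin J$.

Since $a_t$ is a vertex of the winning program, its tight unknown constraints have rank $\dim F'$ on the directions parallel to $F'$. There are at most $|J|=\dim F\le\dim F'$ of these constraints. So $F'=F$, every row in $J$ is tight, and these rows are linearly independent on the directions parallel to $F$.

If $J$ is empty, then $a_t=a_*$. Otherwise, coupling gives $\hat\Phi_t^i-\hat\Phi_t^{i'}=\widetilde\Phi_t^i-\widetilde\Phi_t^{i'}$. Thus $\ell_t$ is cut out by $|J|-1$ independent equations. It contains $a_t$, since $\hat\Phi_t^ia_t-\alpha^i=z_t(a_t)$ for $i\in J$. So $\ell_t$ is a line, and $a_t\in W_t$.

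**The sign of the regret.** Lemmas 6 and 12(a) now give $z_t(a_t)\ge\sigma_t(a_t)$. For $i\in J$, it follows that

$$\Phi_*^i(a_t-a_*)\ge\hat\Phi_t^ia_t-\sigma_t(a_t)-\alpha^i=z_t(a_t)-\sigma_t(a_t)\ge0.$$

As $a_*$ is optimal and lies in the relative interior of $F$, Farkas' lemma gives $\lambda_i\ge0$ such that $\theta_*^\top v=\sum_{i\in J}\lambda_i\Phi_*^iv$ for all $v$ parallel to $F$. Taking $v=a_t-a_*$ proves the claim. ∎

### C.3 Proofs of Lemma 9 and Theorem 10

We use Hoffman's bound [Hof52]: for a nonempty polyhedron $P=\{a:Ga\le g\}$, there is a constant $L$ such that $\operatorname{dist}(a,P)\le L\max_k((Ga-g)^k)_+$ for all $a$.

**Proof of Lemma 9.** Let $U:=\{a\in\mathcal A:\Delta(a)\le0\}$. Choose $L\ge1$ that is a Hoffman constant both for $U$ and for the optimal set $U\cap\{\Phi_*a\le\alpha\}$. Since $\mathcal A$ contains a basis of its span, we may also require $\sigma_t(v)\le L\bar\sigma_t\|v\|$ on that span. Set $c:=\frac12(1-1/\kappa)$, and choose $\xi>0$ with

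$$L^2\xi(1+4L/c)<1.$$

This implies $L\xi\le1$ and $2L^2\xi\le c$. By $\mathsf{Con}_t$ and (A), the linear maps $\widetilde\theta_t-\theta_*$ and $\widetilde\Phi_t^i-\Phi_*^i$ have norm at most $L\xi$ on $\operatorname{span}\mathcal A$.

Suppose that $\Delta(a_t)>0$, and write $s:=z_t(a_t)$. By (H) and Lemma 6, $s\ge\kappa\sigma_t(a_t)$. So the right side of (4) is at most $2s$, and $s>0$. By Hoffman's bound, some true optimum $a^\circ$ has $\|a_t-a^\circ\|\le2Ls$.

This optimum is strictly feasible for the winner. Indeed, $(\widetilde\Phi_t^i-\Phi_*^i)a_t\le\sigma_t(a_t)-s\le-2cs$, so

$$\widetilde\Phi_t^ia^\circ\le\alpha^i-2cs+2L^2\xi s\le\alpha^i-cs.$$

Let $b$ be the Euclidean projection of $a_t$ onto $U$, and let $D:=\|a_t-b\|\le L\Delta(a_t)$. Then $\widetilde\Phi_t^ib\le\alpha^i+2D$. Since $a^\circ\in U$, we also have $\|b-a^\circ\|\le\|a_t-a^\circ\|\le2Ls$. Put

$$a':=(1-h)b+ha^\circ,\qquad h:=\frac{2D}{2D+cs}.$$

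Then $a'\in U$ and $\widetilde\Phi_ta'\le\alpha$. Further, $\|a'-a_t\|\le D+2Lsh\le D(1+4L/c)$. Therefore

$$\widetilde\theta_t^\top(a'-a_t)\ge\Delta(a_t)-L\xi\|a'-a_t\|\ge\Delta(a_t)\big(1-L^2\xi(1+4L/c)\big)>0.$$

This contradicts the optimality of $a_t$ for the winning program. ∎

**Proof of Theorem 10.** We may assume that $\mathcal A\ne\{0\}$. Take $\kappa$ from Lemma 12(b), and $\xi$ from Lemma 9. The expected number of failures of (H) is finite. This also holds in part (b), because $\rho\ge1$. Every round has regret at most $2$.

(a) On $\operatorname{span}\mathcal A$, the least eigenvalue of $V_t$ is $\Omega(u_t)$, while $\omega_t^2=O(\log t)$. So $\bar\sigma_t\to0$, and (A) holds for all large $t$. Lemma 9 completes the proof.

(b) We compare rounds in which (A) fails with rounds that are very informative. Fix $T\ge2$, and let $\bar\rho:=\exp(\sqrt{2\log T})$, so that $\mathbb P(\rho\ge\bar\rho)=T^{-2}$. The expected number of draws up to round $T$ with $\rho\ge\bar\rho$ is $O(1)$.

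Let $b_t\in\mathcal A$ attain $\bar\sigma_t$. Let $\mathsf E_t$ be the event that some draw has $z_{j,t}(b_t)\ge\bar\sigma_t+4$. Feasibility of the true program gives $\Phi_*^ib_t-\alpha^i\le2$. So on $\mathsf{Con}_t\cap\mathsf E_t$, the point $b_t$ is feasible for that draw, with value at least $3$. The winner then has $z_t(a_t)+\sigma_t(a_t)\ge2$. If its multiplier $\rho$ is below $\bar\rho$, this forces $\sigma_t(a_t)\ge1/(\sqrt{3d}\,\bar\rho)$. By (1),

$$\sum_{t\le T}\mathbb P(\mathsf{Con}_t\cap\mathsf E_t)\le3d\bar\rho^2\Sigma_T+O(1)=e^{O(\sqrt{\log T})}.\tag{9}$$

Write $\mathbb P_t$ for probability given the past, and let $x:=\xi/(2\sqrt{3d}\,\bar\sigma_t)$. A union bound gives

$$\mathbb P_t(\text{(A) fails})\le I_T\,\mathbb P_t(\rho\ge x).$$

On the other hand, with probability at least $\frac14$ over its direction, a draw has $z_{j,t}(b_t)\ge\rho\kappa\bar\sigma_t\ge\bar\sigma_t+\rho(\kappa-1)\bar\sigma_t$. Hence

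$$\mathbb P_t(\mathsf E_t)\ge\tfrac14\mathbb P_t(\rho\ge Ax),\qquad A:=\max\Big(1,\frac{8\sqrt{3d}}{\xi(\kappa-1)}\Big).$$

If $x>\bar\rho$, then $\mathbb P_t(\rho\ge x)\le T^{-2}$. If $x\le\bar\rho$, the form of the tail gives

$$\frac{\mathbb P_t(\rho\ge x)}{\mathbb P_t(\rho\ge Ax)}\le\exp\big(\log^2A+2\log A\log\bar\rho\big)=e^{O(\sqrt{\log T})}.$$

Thus $\mathbb P_t(\text{(A) fails})\le I_TT^{-2}+e^{O(\sqrt{\log T})}\,\mathbb P_t(\mathsf E_t)$. Multiply by the indicator of $\mathsf{Con}_t$, which is determined by the past, take expectations, and sum using (9). The expected number of rounds in which $\mathsf{Con}_t$ holds and (A) fails is $e^{O(\sqrt{\log T})}$. By Lemma 9, regret on $\mathsf{Con}$ arises only in these rounds and in those where (H) fails. ∎
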